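\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Optimal contraction factors]{Optimal contraction factors for iterations
with inexact inversion of the simplified operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the solution of an elliptic problem $\cA u=f$ by means of a simpler
operator $\cA_\circ$, where both operators are symmetric positive definite and
$c_1\cA_\circ\le\cA\le c_2\cA_\circ$. For exact inversion of $\cA_\circ$,
Khoromskij and Repin proved contraction with the factor $(1-\kappa^{-2})^{1/2}$,
$\kappa=c_2/c_1$. We allow every inversion an arbitrary error of relative size at
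most $\eta<1$ in the energy norm of $\cA_\circ$. Given $c_1$, $c_2$, and $\eta$, we
construct a short recurrence whose relative energy error after $k$ inversions is
at most $2\theta^k/(1+\theta^{2k})$, where $\theta=(q+\eta)/(1+q\eta)$ and
$q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. No method built from such inversions, products
with $\cA$ and $\cA_\circ$, and linear combinations can guarantee less than
$\theta^k$. The same formula, with $q$ given by a conformal map, yields the optimal
asymptotic factor in this class for nonsymmetric operators whose numerical range
lies in a given compact convex set not containing zero. For symmetric problems and
methods that do not multiply by $\cA_\circ$, we also find the optimal asymptotic
factor. For fixed $\eta\in(0,1)$ and large $\kappa$, it corresponds to a number of
steps per digit of order $\kappa^\nu$, $\nu=\pi/(2\pi-2\arcsin\eta)$. In the
symmetric case we obtain computable two--sided error bounds as well.
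\end{abstract}

\maketitle

\section{Introduction}

Elliptic operators that describe media with many nearly identical cells are
expensive to invert but cheap to apply. It is therefore natural to solve the
corresponding problems by an iteration in which only a simplified operator is
inverted. For quasi--periodic structures, such a method was analyzed by Khoromskij
and Repin \cite{KR}. The same principle underlies the FFT solvers of computational
homogenization (see, e.g., \cite{Lad} and the references there). The convergence
theorem of \cite{KR} presupposes exact solution of the simplified problem. This
assumption fails if
\begin{enumerate}
\item the problem is discretized on meshes that change from step to step;
\item its solution is approximated by a quadrature or by inner iterations;
\item the result is compressed to a low tensor rank.
\end{enumerate}
The resulting errors may vary with the step and depend nonlinearly on the data. In
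this paper, we find the best contraction factor that can be guaranteed, within a
natural class of methods, when only their relative size is known.

We use the setting of \cite{KR}. The problem is
\begin{equation}\label{1.1}
\cA u=f,\qquad f\in V^*,\qquad \cA=Q^*\Lambda Q,
\end{equation}
and the simplified operator is $\cA_\circ=Q^*\Lambda_\circ Q$. Here $V$ is a
reflexive Banach space, $Y$ is a Hilbert space, and the bounded operator
$Q:V\to Y$ satisfies $\|Qw\|\ge c\|w\|_V$ with $c>0$. Unless stated otherwise, the
spaces are real, the operators $\Lambda,\Lambda_\circ:Y\to Y$ are bounded,
symmetric, and uniformly positive, and
\begin{equation}\label{1.2}
c_1(\Lambda_\circ y,y)\le(\Lambda y,y)\le c_2(\Lambda_\circ y,y)
\qquad\forall y\in Y,
\end{equation}
with known constants $0<c_1<c_2$. We set $\kappa=c_2/c_1$ and
\[
(v,w)_\circ=\langle\cA_\circ v,w\rangle,\qquad
\|v\|_\circ^2=(v,v)_\circ,\qquad
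\|v\|_\cA^2=\langle\cA v,v\rangle,\qquad A=\cA_\circ^{-1}\cA .
\]
Then $V$ is a Hilbert space with the product $(\cdot,\cdot)_\circ$, and $A$ is
self-adjoint in it, with spectrum in $[c_1,c_2]$.

Theorem 2.1 of \cite{KR} states that, for a suitable $\rho$, the iteration
\begin{equation}\label{1.3}
u_k=u_{k-1}+\rho\,\cA_\circ^{-1}(f-\cA u_{k-1})
\end{equation}
contracts in $\|\cdot\|_\circ$ with the factor $q_*=(1-\kappa^{-2})^{1/2}$. In
Sect.~3 of that paper, the factor is reduced to $(\kappa-1)/(\kappa+1)$ for scalar
coefficients. With exact inversion, the Chebyshev method \cite{GV} and conjugate
gradients achieve
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Faster methods exist for special geometries, such as separated inclusions
\cite{GKK}. We make no geometric assumptions.

We replace exact inversion by the following requirement. Given $\eta\in[0,1)$, we
call $z\in V$ an {\em $\eta$-solution} of the problem $\cA_\circ z=g$ if
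\begin{equation}\label{1.4}
\|z-\cA_\circ^{-1}g\|_\circ\le\eta\,\|\cA_\circ^{-1}g\|_\circ .
\end{equation}
In Sect.~2, we construct an iteration that uses one $\eta$-solution per step and
satisfies
\begin{equation}\label{1.5}
\|u-u_k\|_\cA\le\frac{2\theta^k}{1+\theta^{2k}}\,\|u-u_0\|_\cA,\qquad
\theta=\frac{q+\eta}{1+q\eta},
\end{equation}
however these solutions are chosen. This is the Chebyshev estimate with
$\sqrt\kappa$ replaced by $\sqrt\kappa\,(1+\eta)/(1-\eta)$. For example, relative
errors of one third double the guaranteed number of steps when $\kappa$ is large.
For $\eta=0$ we recover the Chebyshev method, and nothing new is claimed in that
case. We also obtain the asymptotic factor $\theta$ for nonsymmetric $\Lambda$,
with $q$ defined through the numerical range of $A$.

Inexact preconditioning has a long history. Golub and Overton \cite{GO} analyzed
the Chebyshev recurrence with inexact solves, under conditions that require the
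inner error to be small in terms of $\kappa$. Flexible Krylov methods were studied
in \cite{Saad,GY,Notay}. For fixed $\eta$ and large $\kappa$, the guarantees for
them that we know of are of steepest descent type, with $O(\kappa)$ steps per digit;
see also \cite{KL}. The sharp factor of inexact steepest descent has the form of
$\theta$, with $(\kappa-1)/(\kappa+1)$ in place of $q$ \cite{GY,KGT}.

The closest results come from distributed optimization, where compression of
transmitted vectors plays the part of the inexact solver. There, past errors are
fed back into later steps \cite{Seide}, and this device has been combined with
momentum \cite{QRZ,LKH}. Step counts of order $\sqrt\kappa/(1-\eta)$ occur as upper
bounds \cite{QRZ} and as lower bounds \cite{He}, in models adapted to that field.
Thus, neither the idea of feedback nor this order of magnitude is ours. To our
knowledge, the exact factor $\theta$, the recurrence attaining it, its nonsymmetric
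version, and the exponent $\nu$ below are new. Our upper bounds use a quadratic
Lyapunov function and the small gain argument, which are standard in the control
approach to iterations \cite{LRP,UPS}. The use of conformal maps follows the
classical theory of polynomial iterations \cite{NV,DTT}.

In Sect.~3, we show that (\ref{1.5}) is optimal up to the factor $2$, for every $k$,
among methods built from $\eta$-solutions, products with $\cA$ and $\cA_\circ$, and
linear combinations. The outer iterations of \cite{GO,Saad,GY,Notay} do not
multiply by $\cA_\circ$. We determine the optimal asymptotic factor for this
smaller class too. For fixed $\eta\in(0,1)$ and large $\kappa$, it corresponds to a
number of steps per digit of order $\kappa^\nu$, where
$\nu=\pi/(2\pi-2\arcsin\eta)\in(1/2,1)$. Hence no method of that class has a
guaranteed rate of the Chebyshev order. In Sect.~4, we derive two--sided a
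posteriori estimates and discuss Galerkin and low rank solutions of the simplified
problem.

\section{The iteration method}

\subsection{Symmetric operators}
Let $u_0\in V$, $e=u-u_0$, and $r=f-\cA u_0$. We define
\[
\omega=\frac{(\sqrt{c_1}+\sqrt{c_2})^2}{4c_1c_2},\qquad
Sy=(\theta y_1,\,-\theta y_2,\,y_3,\,\theta^2y_4)\quad\text{for }y\in V^4 .
\]
The method stores $y^k\in V^4$ and starts with $y^0=0$. At step $k\ge1$ it forms
\begin{multline}\label{2.1}
g_k=\omega\Bigl[(1-q\theta^{2k-1})\,r
-\cA\bigl(y_3^{k-1}+q^2\theta^2y_4^{k-1}\bigr)\Bigr]\\
+\frac\theta2\Bigl[(c_1^{-1}\cA-\cA_\circ)\,y_1^{k-1}
+(\cA_\circ-c_2^{-1}\cA)\,y_2^{k-1}\Bigr],
\end{multline}
finds an approximation $z_k$ of $h_k:=\cA_\circ^{-1}g_k$, and sets
\begin{equation}\label{2.2}
y^k=Sy^{k-1}+(z_k,z_k,z_k,z_k),\qquad
u_k=u_0+\frac{y_3^k-q\theta\,y_4^k}{1+\theta^{2k}} .
\end{equation}
After collecting terms, (\ref{2.1}) requires one product with $\cA$ and one with
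$\cA_\circ$.

To analyze the method, assume first that $\eta>0$, and let the $z_k$ be arbitrary
elements of $V$. The operators $A_1=c_1^{-1}A-I$ and $A_2=I-c_2^{-1}A$ are
nonnegative. Since $\omega(1+q)^2=c_1^{-1}$ and $\omega(1-q)^2=c_2^{-1}$,
\begin{equation}\label{2.3}
A_1+A_2=4\omega qA,\qquad A_1-A_2=2\omega(1+q^2)A-2I .
\end{equation}
On $V^4$ we introduce the symmetric indefinite form
\[
D(x,x')=(A_1x_1,x_1')_\circ+(A_2x_2,x_2')_\circ
-2\omega q\bigl[(Ax_3,x_4')_\circ+(Ax_4,x_3')_\circ\bigr].
\]
For $p\in\mathbb R^4$ and $z\in V$, we write $pz=(p_1z,\dots,p_4z)$. Then
\[
D(pz,x)=(z,L_px)_\circ,\qquad
L_px:=p_1A_1x_1+p_2A_2x_2-2\omega qA(p_4x_3+p_3x_4).
\]
We need three numerical vectors,
\[
\one=(1,1,1,1),\qquad \lambda=(1,-1,q,q^{-1}),\qquad \ell=\lambda+\eta\one .
\]
From (\ref{2.3}) we obtain
\begin{equation}\label{2.4}
L_\one(\one z)=L_\lambda(\lambda z)=0,\qquad
L_\lambda(\one z)=L_\one(\lambda z)=-2z,\qquad
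L_\ell(\ell z)=-4\eta z .
\end{equation}
The definition of $\theta$ gives $\ell_3=q\theta\ell_4$ and
$S\ell=\theta(\one+\eta\lambda)$. Moreover, $D(Sx,Sx')=\theta^2D(x,x')$. Taking
$x'=\ell z$, we find that
\begin{equation}\label{2.5}
\theta L_\ell x=L_\one Sx+\eta L_\lambda Sx .
\end{equation}

Our Lyapunov function is
\[
E(x)=D(x,x)+\frac1{2\eta}\|L_\ell x\|_\circ^2 .
\]
We first compute its change in one step. Put $s=L_\one Sx$ and
$h=\frac12L_\lambda Sx$. By (\ref{2.5}) and (\ref{2.4}),
\begin{align*}
\theta^2E(x)&=D(Sx,Sx)+\frac1{2\eta}\|s+2\eta h\|_\circ^2,\\
E(Sx+\one z)&=D(Sx,Sx)+2(z,s)_\circ+\frac1{2\eta}\|2(h-z)+\eta s\|_\circ^2 .
\end{align*}
In the difference, the terms linear in $s$ cancel. Hence
\begin{equation}\label{2.6}
E(Sx+\one z)=\theta^2E(x)
+\frac2\eta\bigl(\|z-h\|_\circ^2-\eta^2\|h\|_\circ^2\bigr)
-\frac{1-\eta^2}{2\eta}\|s\|_\circ^2 .
\end{equation}

Next, we bound $E$ from below. For any $w\in V$, (\ref{2.4}) gives
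\[
D(x-\ell w,x-\ell w)=D(x,x)-2(w,L_\ell x)_\circ-4\eta\|w\|_\circ^2
\le D(x,x)+\frac1{4\eta}\|L_\ell x\|_\circ^2\le E(x).
\]
Choose $w=(x_3+q\theta x_4)/(2\ell_3)$ and put $m=x_3-q\theta x_4$. The last two
components of $x-\ell w$ are then $m/2$ and $-m/(2q\theta)$. Since $A_1$ and $A_2$
are nonnegative,
\begin{equation}\label{2.7}
E(x)\ge\frac\omega\theta\,\|x_3-q\theta x_4\|_\cA^2 .
\end{equation}

We apply these relations to
\[
x^k=y^k+\bigl(0,\;0,\;-e,\;q^{-1}\theta^{2k-1}e\bigr).
\]
By (\ref{2.2}), $x^k=Sx^{k-1}+\one z_k$. Since $Ae=\cA_\circ^{-1}r$, formula
(\ref{2.1}) says exactly that $h_k=\frac12L_\lambda Sx^{k-1}$. Therefore,
(\ref{2.6}) implies
\[
E(x^k)\le\theta^2E(x^{k-1})+\frac2\eta\,d_k,\qquad
d_k:=\|z_k-h_k\|_\circ^2-\eta^2\|h_k\|_\circ^2 .
\]
The relation $\ell_3=q\theta\ell_4$ shows that $L_\ell x^0=0$, and so
$E(x^0)=4\omega\theta^{-1}\|e\|_\cA^2$. Finally,
\[
x_3^k-q\theta x_4^k=(1+\theta^{2k})(u_k-u).
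\]
Iterating the inequality for $E(x^k)$ and using (\ref{2.7}), we arrive at
\begin{equation}\label{2.8}
\|u-u_k\|_\cA^2\le\varepsilon_k^2\|u-u_0\|_\cA^2
+C_k\sum_{j=1}^k\theta^{2(k-j)}d_j,
\end{equation}
where
\[
\varepsilon_k=\frac{2\theta^k}{1+\theta^{2k}},\qquad
C_k=\frac{2\theta}{\omega\eta(1+\theta^{2k})^2}.
\]

If $z_j$ is an $\eta$-solution, then $d_j\le0$. Exact solutions are admissible for
every $\eta>0$, and the iterates they generate depend continuously on the parameter
$\eta\in[0,1)$. Thus the case $\eta=0$ follows by passing to the limit. Since
\[
\ln\frac1\theta\ge2\,\frac{1-\theta}{1+\theta}
=\frac2{\sqrt\kappa}\,\frac{1-\eta}{1+\eta},
\]
we have proved our main result.

\begin{theorem}\label{th1}
Let $\Lambda$ and $\Lambda_\circ$ be symmetric and satisfy (\ref{1.2}), and let
$0\le\eta<1$. If each $z_j$ in (\ref{2.1})--(\ref{2.2}) is an $\eta$-solution of
$\cA_\circ z=g_j$, then for every $u_0\in V$ and every $k\ge0$
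\[
\|u-u_k\|_\cA\le\frac{2\theta^k}{1+\theta^{2k}}\,\|u-u_0\|_\cA,\qquad
\theta=\frac{q+\eta}{1+q\eta}.
\]
In particular, $\|u-u_k\|_\cA\le\delta\|u-u_0\|_\cA$ as soon as
$k\ge\frac{\sqrt\kappa}2\,\frac{1+\eta}{1-\eta}\,\ln\frac2\delta$.
\end{theorem}

\begin{remark}
In the norm used in \cite{KR}, we have
$\|u-u_k\|_\circ\le\sqrt\kappa\,\varepsilon_k\|u-u_0\|_\circ$. For $\eta=0$, the
error equals $p_k(A)e$, where $p_k$ has degree at most $k$, $p_k(0)=1$, and
$|p_k|\le\varepsilon_k$ on $[c_1,c_2]$. Hence $p_k$ is the scaled Chebyshev
polynomial, and the factor $\sqrt\kappa$ can be dropped. In this case
$\varepsilon_k\le\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^k\le q_*^k$.
\end{remark}

\begin{remark}
Let $\kappa=100$ and $\delta=10^{-6}$. With exact inversion, the factor $q_*$
guarantees this reduction after about $2.8\cdot10^5$ steps, the factor
$(\kappa-1)/(\kappa+1)$ after $691$ steps, and the Chebyshev estimate after $73$
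steps. For $\eta=1/3$, the sharp estimate for steepest descent gives $1382$ steps,
and Theorem~\ref{th1} gives $145$.
\end{remark}

\subsection{Operators without symmetry}
In this subsection the spaces are complex, $\Lambda_\circ$ is Hermitian and
uniformly positive, and $\Lambda$ is any bounded operator such that
\begin{equation}\label{2.9}
(Av,v)_\circ\in\Sigma\qquad\text{whenever }\|v\|_\circ=1 .
\end{equation}
Here $\Sigma\subset\mathbb C\setminus\{0\}$ is a known compact convex set with more
than one point. Let $a(\xi)$ map the unit disc conformally onto the complement of
$\Sigma$ in the Riemann sphere. We normalize it so that $a(0)=\infty$ and its zero
is positive. We now denote this zero by $q$ and again put
$\theta=(q+\eta)/(1+q\eta)$. For $\Sigma=[c_1,c_2]$,
\[
a(\xi)=\frac{c_1+c_2}2-\frac{c_2-c_1}4\Bigl(\xi+\frac1\xi\Bigr),
\]
and $q$ has its former value. We use the small gain argument in the following form.

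\begin{lemma}\label{lem}
Let an operator function $N(t)$ and a $V$-valued function $m(t)$ be holomorphic
near the disc $|t|\le R$, and let $\|N(t)\|\le\gamma<1$ for $|t|=R$. Suppose that
the formal series $z(t)=\sum_{k\ge0}z_kt^k$ and $\psi(t)=\sum_{k\ge0}\psi_kt^k$
satisfy $z=N\psi+m$ and $\|\psi_k\|_\circ\le\|z_k\|_\circ$ for all $k$. Then
\[
\|z_k\|_\circ\le R^{-k}(1-\gamma)^{-1}\max_{|t|=R}\|m(t)\|_\circ .
\]
\end{lemma}

\begin{proof}
Let $\psi^{(n)}$ be the partial sum of $\psi$ of degree $n$. The series $z$ and the
holomorphic function $N\psi^{(n)}+m$ have the same coefficients up to degree $n$.
By Parseval's identity on $|t|=R$, the number
$X=(\sum_{k\le n}R^{2k}\|z_k\|_\circ^2)^{1/2}$ satisfies
$X\le\gamma X+\max_{|t|=R}\|m(t)\|_\circ$.
\end{proof}

Let $0<\eta<1$. For $|\xi|<1$, put $\varphi(\xi)=(\xi-q)(1-q\xi)$ and
\[
G(\xi)=\frac{A-a(\xi)I}{\xi a'(\xi)},\qquad
H(\xi)=\frac1\xi\Bigl[\varphi(\xi)I+\frac q\eta(\xi+\eta)(1+\eta\xi)G(\xi)\Bigr].
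\]
The function $G$ is holomorphic and $G(0)=I$, so that $H$ is holomorphic too. The
set $\Sigma$ is starlike with respect to each point $w\in\Sigma$. By the classical
criterion for starlikeness \cite[Ch.~2]{Pom},
$\re\bigl[(w-a(\xi))/(\xi a'(\xi))\bigr]>0$. In view of (\ref{2.9}), the Hermitian
part $\re G(\xi)$ is nonnegative.

For $0<\tau<1$, let $H_\tau$ be defined as $H$, with $G(\tau\xi)$ in place of
$G(\xi)$. It is holomorphic near the closed disc, and on the unit circle
\[
H_\tau(\xi)=|1-q\xi|^2I+\frac q\eta|1+\eta\xi|^2G(\tau\xi),\qquad
\re H_\tau(\xi)\ge|\varphi(\xi)|\,I .
\]
By the maximum principle, $\re H_\tau\ge(1-q)^2I$ in the disc. Hence $H_\tau$ is
invertible there, and the same principle gives $\|\varphi H_\tau^{-1}\|\le1$. We
let $\tau\to1$ and apply the Schwarz lemma at the zero $q$ of $\varphi$. This
yields
\begin{equation}\label{2.10}
\|H(\xi)^{-1}\|\le\frac1{(1-q)^2},\qquad
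\|\varphi(\xi)H(\xi)^{-1}\|\le\Bigl|\frac{\xi-q}{1-q\xi}\Bigr|<1 .
\end{equation}

Now we define the iteration, numbering the steps from zero. As before, $z_k$ is an
$\eta$-solution of $\cA_\circ z=g_k$, and $h_k=\cA_\circ^{-1}g_k$. The elements
$\psi_k=\eta^{-1}\bigl((1-\eta^2)h_k-z_k\bigr)$ satisfy
\[
\|z_k\|_\circ^2-\|\psi_k\|_\circ^2
=\frac{1-\eta^2}{\eta^2}\bigl(\eta^2\|h_k\|_\circ^2-\|z_k-h_k\|_\circ^2\bigr)\ge0 .
\]
The function $\xi(t)=(\theta t-\eta)/(1-\eta\theta t)$ maps the disc
$|t|<1/\theta$ onto the unit disc, with $\xi(0)=-\eta$ and $\xi(1)=q$. We require
the identity of formal series
\begin{equation}\label{2.11}
H(\xi(t))\,z(t)=\varphi(\xi(t))\,\psi(t)+H(q)e
\end{equation}
and set $u_k=u_0+z_0+\dots+z_{k-1}$.

This requirement determines $g_k$ before $z_k$ is chosen. Indeed,
$H(-\eta)=-\eta^{-1}\varphi(-\eta)I$, so the terms with index $k$ in the
coefficient of $t^k$ are
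\[
H(-\eta)z_k-\varphi(-\eta)\psi_k=-\eta^{-1}(1-\eta^2)\,\varphi(-\eta)\,h_k,
\qquad \varphi(-\eta)\ne0 .
\]
Further, $H$ is affine in $A$, and $H(q)$ is a multiple of $A$. Thus, (\ref{2.11})
expresses $g_k$ as a linear combination of $r$ and of $g_j$, $\cA z_j$,
$\cA_\circ z_j$ with $j<k$. Its coefficients depend only on $\Sigma$ and $\eta$.

Let $1<R<1/\theta$. By (\ref{2.10}), Lemma~\ref{lem} applies with
$N=\varphi H^{-1}$ and $m=H^{-1}H(q)e$, taken at $\xi(t)$. Since
$\|A\|\le2\max_{w\in\Sigma}|w|$, we obtain
$\|\psi_k\|_\circ\le\|z_k\|_\circ\le C(\Sigma,\eta,R)R^{-k}\|e\|_\circ$. We may
therefore put $t=1$ in (\ref{2.11}). As $\varphi(q)=0$, this gives
$e=\sum_{j\ge0}z_j$, and so $u-u_k=\sum_{j\ge k}z_j$. We have obtained the
following result.

\begin{theorem}\label{th2}
Let (\ref{2.9}) hold and $0<\eta<1$. For every $\theta'>\theta$ there is a constant
$C=C(\Sigma,\eta,\theta')$ such that the iteration (\ref{2.11}), with arbitrary
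$\eta$-solutions, satisfies
\[
\|u-u_k\|_\circ\le C\,(\theta')^k\,\|u-u_0\|_\circ\qquad\forall k\ge0 .
\]
\end{theorem}

Unlike (\ref{2.1})--(\ref{2.2}), this iteration in general uses all previous steps.

\section{Optimality of the contraction factor}

\subsection{General lower bound}
In the lower bounds we take $u_0=0$. By a {\em span method} we mean any procedure
that successively chooses $g_1,\dots,g_k$, receives $\eta$-solutions
$z_1,\dots,z_k$, and returns $u_k$, subject to
\begin{equation}\label{3.1}
g_j\in\operatorname{span}\{f,\ \cA z_i,\ \cA_\circ z_i:\ i<j\},\qquad
u_k\in\operatorname{span}\{z_1,\dots,z_k\}.
\end{equation}
The coefficients may depend on the problem in any way. The class contains both
methods of Sect.~2, flexible Krylov methods, and nested schemes that refine an
$\eta$-solution by further calls of the same solver.

Consider the model $V=Y=L^2(\mathbb T;\mathbb C)$, where $\mathbb T$ is the unit
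circle with normalized arc length, and $Q=\Lambda_\circ=I$. Let $\Lambda$ be
multiplication by a continuous function $a$. Let the solver return $z=bg$, where
$b$ is continuous and $|b-1|\le\eta$, so that (\ref{1.4}) holds. By induction,
$g_j=p_j(b,ab)f$ for a polynomial $p_j$ of total degree less than $j$. Hence
\[
u-u_k=\bigl(1-ab\,p(b,ab)\bigr)u,\qquad \deg p<k .
\]
Take $u=P_\sigma^{1/2}$, where $P_\sigma(\xi)=(1-\sigma^2)/|1-\sigma\xi|^2$ is the
Poisson kernel at a point $\sigma\in(0,1)$. Then $\|u\|_\circ=1$ and
\begin{equation}\label{3.2}
\|u-u_k\|_\circ^2=\int_{\mathbb T}|1-ab\,p(b,ab)|^2P_\sigma .
\end{equation}
For $F$ holomorphic in the disc and continuous in its closure, the Poisson formula
gives
\begin{equation}\label{3.3}
\int_{\mathbb T}|F|^2P_\sigma\ge|F(\sigma)|^2 .
\end{equation}

Let $a$ be the conformal map of Sect.~2.2. It extends continuously to $\mathbb T$
and takes values in $\Sigma$ there, so (\ref{2.9}) holds. Put $\sigma=q$ and
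\[
\zeta(\xi)=\frac{\xi+\eta}{1+\eta\xi},\qquad
b(\xi)=1-\frac\eta{\zeta(\xi)}=\frac{(1-\eta^2)\,\xi}{\xi+\eta}.
\]
On $\mathbb T$, we have $|\zeta|=1$ and $|b-1|=\eta$. The function
$\zeta b=(1-\eta^2)\xi/(1+\eta\xi)$ is holomorphic in the disc, and its zero cancels
the pole of $a$. Therefore, $F=\zeta^k\bigl(1-ab\,p(b,ab)\bigr)$ is holomorphic.
Since $a(q)=0$, we have $F(q)=\zeta(q)^k=\theta^k$. By (\ref{3.3}), the integral in
(\ref{3.2}) is at least $\theta^{2k}$.

When $a$ takes values in $[c_1,c_2]$ on $\mathbb T$, the model can be transferred to
a diffusion problem. Fix $k$. The functions $|1-ab\,p(b,ab)|^2$ with $\deg p<k$ span
a finite dimensional space of continuous functions, which contains the constants.
By Carath\'eodory's theorem, there are finitely many points $\xi_i\in\mathbb T$ and
weights $m_i>0$ such that $\sum_im_i\Phi(\xi_i)=\int_{\mathbb T}\Phi P_\sigma$ on
this space.

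In a bounded domain $\Omega\subset\mathbb R^d$, choose disjoint balls $\Omega_i$.
Let the diffusion coefficient equal $a(\xi_i)$ in $\Omega_i$ and $c_1$ elsewhere,
and let $\cA_\circ=-\Delta$ on $H_0^1(\Omega)$. Choose two--dimensional real
subspaces $W_i\subset C_0^\infty(\Omega_i)$ and identify each of them isometrically
with $\mathbb C$. They are mutually orthogonal, and $A$ acts on $W_i$ as
multiplication by $a(\xi_i)$. Let the solver return $B\cA_\circ^{-1}g$, where $B$ is
multiplication by $b(\xi_i)$ on $W_i$ and the identity on the orthogonal complement
of these subspaces. Let $u\in\bigoplus_iW_i$ have the components
$(m_i/a(\xi_i))^{1/2}$. Then $f=\cA u$ is smooth, $\|u\|_\cA=1$, and
$\|u-u_k\|_\cA^2$ equals the integral in (\ref{3.2}). This proves the following
result.

\begin{theorem}\label{th3}
Let $0\le\eta<1$.

{\rm(i)} Let $0<c_1<c_2$, $k\ge1$, and let $\Omega\subset\mathbb R^d$ be a bounded
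domain. There are a piecewise constant coefficient $a(x)\in[c_1,c_2]$, a smooth
$f\ne0$, and a linear solver satisfying (\ref{1.4}) such that, for
$\cA=-\operatorname{div}a\nabla$ and $\cA_\circ=-\Delta$ on $H^1_0(\Omega)$, every
span method has
\[
\|u-u_k\|_\cA\ge\theta^k\|u\|_\cA .
\]

{\rm(ii)} For every $\Sigma$ as in Sect.~2.2, there are a problem satisfying
(\ref{2.9}), with $f\ne0$, and a linear solver satisfying (\ref{1.4}) such that
every span method has $\|u-u_k\|_\circ\ge\theta^k\|u\|_\circ$ for all $k$.
\end{theorem}

Thus, among span methods, the bound of Theorem~\ref{th1} is optimal up to the
factor $2$, and the asymptotic factor of Theorem~\ref{th2} is optimal.

\subsection{Methods based on residuals only}
We return to the symmetric case and assume that $0<\eta<1$. A span method is called
a {\em residual method} if it does not use the elements $\cA_\circ z_i$ in
(\ref{3.1}). The inexact forms of (\ref{1.3}) and of the Chebyshev method, flexible
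conjugate gradients, and flexible GMRES are of this kind.

The set
\[
K=\bigcup_{c_1\le a\le c_2}\{w\in\mathbb C:\ |w-a|\le\eta a\}
\]
is compact and convex, and $0\notin K$. Let $w(\xi)$ map the unit disc conformally
onto the complement of $K$, with $w(0)=\infty$ and $w(\sigma)=0$ for some
$\sigma\in(0,1)$. This defines $\sigma=\sigma(\kappa,\eta)$. We show that it is the
optimal factor for residual methods.

By the symmetry of $K$, the coefficients of the expansion
$-1/w(\sigma t)=\sum_{j\ge1}\beta_jt^j$ are real. Consider the iteration
\begin{equation}\label{3.4}
u_k=u_0+\sum_{j=0}^{k-1}\beta_{k-j}z_j,
\end{equation}
where $z_j$ is an $\eta$-solution of $\cA_\circ z=f-\cA u_j$. With exact solutions,
it is a stationary multistep method of the type studied in \cite{NV}. Put
$h_k=A(u-u_k)$ and $z_k=h_k+\eta\psi_k$, so that
$\|\psi_k\|_\circ\le\|h_k\|_\circ$. In the complexification of $V$, with
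$w=w(\sigma t)$, (\ref{3.4}) gives $h=h_0/(1-t)+w^{-1}A(h+\eta\psi)$, that is,
\[
h(t)=\eta(wI-A)^{-1}A\,\psi(t)+\frac{w}{1-t}\,(wI-A)^{-1}h_0 .
\]
Both operator functions are holomorphic for $|t|<1/\sigma$, because their
singularities at $t=0$ and $t=1$ are removable. Since $w\notin K$, the spectral
theorem yields
\[
\|\eta(wI-A)^{-1}A\|\le\max_{c_1\le a\le c_2}\frac{\eta a}{|w-a|}<1 .
\]
By Lemma~\ref{lem}, $\|h_k\|_\circ\le C(\kappa,\eta,R)R^{-k}\|h_0\|_\circ$ for every
$R\in(1,1/\sigma)$.

For the lower bound, we use the model of Sect.~3.1. For $\xi\in\mathbb T$, let
$a(\xi)$ minimize $|w(\xi)/a-1|$ over $a\in[c_1,c_2]$. Then $1/a(\xi)$ is the point
of $[c_2^{-1},c_1^{-1}]$ nearest to $\re(1/w(\xi))$, so $a$ is continuous. Since
$w(\xi)\in K$, the function $b=w/a$ satisfies $|b-1|\le\eta$. For a residual
method, the polynomial $p$ in (\ref{3.2}) depends only on $ab=w$. We apply
(\ref{3.3}) to $F=\xi^k(1-w\,p(w))$ and find that the integral in (\ref{3.2}) is at
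least $\sigma^{2k}$. The transfer to a diffusion problem is the same as before.

It remains to estimate $\sigma$. Put
\[
\phi=\arcsin\eta,\qquad \nu=\frac{\pi}{2(\pi-\phi)} .
\]
We have $\ln(1/\sigma)=\mathcal G_K(0)$, where $\mathcal G_K$ is the Green function
of the complement of $K$ with pole at infinity. This function decreases when $K$ is
enlarged.

Let $K'$ be the closed lens formed by the points from which $[c_1,c_2]$ is seen
under an angle of at least $\pi-\phi$. A point $w\in K'$ has $|\arg w|\le\phi$ and
lies in the disc with diameter $[c_1,c_2]$. Hence $a=1/\re(1/w)$ belongs to
$[c_1,c_2]$, and $|w/a-1|=|\sin\arg w|\le\eta$. Thus $K'\subset K$. The function
$((w-c_1)/(w-c_2))^\nu$ maps the complement of $K'$ onto the right half--plane and
sends $\infty$ to $1$ and $0$ to $\kappa^{-\nu}$. Therefore,
\[
\mathcal G_K(0)\le\mathcal G_{K'}(0)=\ln\frac{\kappa^\nu+1}{\kappa^\nu-1}.
\]

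On the other hand, $K\subset K''=\{w:\ |w|\le2c_2,\ |\arg w|\le\phi\}$. In the
variable $(-w/(2c_2))^\nu$, the function $\mathcal G_{K''}$ is positive and harmonic
in the right half of the unit disc, vanishes on the vertical diameter, and depends
only on $\eta$. Hopf's lemma gives $\mathcal G_{K''}(-x)\ge c'(\eta)(x/c_2)^\nu$ for
$0<x\le c_2$, with $c'(\eta)>0$. The function $\mathcal G_K$ is positive and harmonic
for $|w|<(1-\eta)c_1$. By Harnack's inequality, with $x=(1-\eta)c_1/2$,
\[
3\,\mathcal G_K(0)\ge\mathcal G_K(-x)\ge\mathcal G_{K''}(-x)
\ge c'(\eta)\Bigl(\frac{1-\eta}{2\kappa}\Bigr)^\nu .
\]
We summarize these facts.

\begin{theorem}\label{th4}
Consider the symmetric case with $0<\eta<1$. For every $\sigma'>\sigma$, the
residual method (\ref{3.4}), with arbitrary $\eta$-solutions, satisfies
\[
\|u-u_k\|_\cA\le C(\kappa,\eta,\sigma')\,(\sigma')^k\,\|u-u_0\|_\cA .
\]
Conversely, for residual methods, Theorem~\ref{th3}{\rm(i)} holds with $\sigma$ in
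place of $\theta$. Moreover, there is $c(\eta)>0$ such that
\[
c(\eta)\,\kappa^{-\nu}\le\ln\frac1\sigma\le\ln\frac{\kappa^\nu+1}{\kappa^\nu-1},
\qquad \nu=\frac{\pi}{2\pi-2\arcsin\eta}.
\]
\end{theorem}

\begin{remark}
Let $\eta=1/2$ and let $\kappa$ be large. The worst--case asymptotic number of steps
per digit is of order $\kappa$ for steepest descent, of order $\kappa^{3/5}$ for the
best residual method, and of order $\kappa^{1/2}$ for the method
(\ref{2.1})--(\ref{2.2}).
\end{remark}

\section{Error estimates}

\subsection{General estimate}
We again consider the symmetric case with $0<\eta<1$. Inequality (\ref{2.8}) holds
for arbitrary $z_j\in V$. It therefore gives guaranteed bounds even when
(\ref{1.4}) has not been verified.

Let $v\in V$ be any approximation of $u$, and perform $k\ge1$ steps of
(\ref{2.1})--(\ref{2.2}) with $u_0=v$. As in the classical estimates for conjugate
gradients (see \cite{ST}), we use the computable quantity
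\[
\Delta_k:=2\langle f-\cA v,\,u_k-v\rangle-\|u_k-v\|_\cA^2
=\|u-v\|_\cA^2-\|u-u_k\|_\cA^2 .
\]
Let $M_j$ be any upper bound of $\|z_j-h_j\|_\circ$. Following \cite{KR}, one can
take a functional majorant \cite{Repin} for the simplified problem. For instance,
every $\tau\in Y$ with $Q^*\tau=g_j$ provides the bound
\[
M_j^2=(\Lambda_\circ^{-1}\tau-Qz_j,\ \tau-\Lambda_\circ Qz_j),
\]
which is exact for $\tau=\Lambda_\circ Qh_j$. Since
$\|h_j\|_\circ^2=\|z_j-h_j\|_\circ^2+2\langle g_j,z_j\rangle-\|z_j\|_\circ^2$, we
have
\[
d_j\le\bar d_j:=(1-\eta^2)M_j^2
-\eta^2\bigl(2\langle g_j,z_j\rangle-\|z_j\|_\circ^2\bigr).
\]
Put $R_k=C_k\sum_{j=1}^k\theta^{2(k-j)}\bar d_j$. Then (\ref{2.8}) implies
\[
0\le\|u-v\|_\cA^2-\Delta_k\le\varepsilon_k^2\|u-v\|_\cA^2+R_k ,
\]
which gives the following estimates.

\begin{theorem}\label{th5}
In the symmetric case with $0<\eta<1$, for any $v,z_1,\dots,z_k\in V$,
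\[
\Delta_k\le\|u-v\|_\cA^2\le\frac{\Delta_k+R_k}{1-\varepsilon_k^2},\qquad
\|u-u_k\|_\cA^2\le\frac{\varepsilon_k^2\Delta_k+R_k}{1-\varepsilon_k^2}.
\]
If $R_k\le0$, then
\[
\Delta_k^{1/2}\le\|u-v\|_\cA\le\frac{1+\theta^{2k}}{1-\theta^{2k}}\,\Delta_k^{1/2}.
\]
\end{theorem}

The two--sided bounds of \cite[Theorem 4.2]{KR} concern the norm $\|\cdot\|_\circ$
and rest on one step of (\ref{1.3}). Even with the contraction factor
$(\kappa-1)/(\kappa+1)$, their ratio is at least $\kappa$. When $R_k\le0$, the
ratio of our bounds tends to one at the rate $\theta^{2k}$, although the relative
accuracy of the simplified problems stays fixed.

\subsection{Examples}
{\it Example 1. Galerkin solutions.}
Let $z_j$ be the Galerkin solution of $\cA_\circ z=g_j$ in a subspace that may change
with $j$. Then $\langle g_j,z_j\rangle=\|z_j\|_\circ^2$, and the condition
$\bar d_j\le0$ reads
\[
M_j\le\frac{\eta}{\sqrt{1-\eta^2}}\,\|z_j\|_\circ .
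\]
If each subspace is refined until this test is passed, then Theorem~\ref{th1} gives
convergence to the solution of the continuous problem, and $R_k\le0$. The tolerance
in the test does not depend on $\kappa$ or on the period of the structure.

{\it Example 2. Low rank solutions.}
Consider a tensor product discretization, as in \cite[Sect.~5]{KR}. Let $\mathcal B$
be an approximate inverse of $\cA_\circ$, such as an exponential sum \cite{GHK},
with $\|I-\mathcal B\cA_\circ\|_\circ\le\eta_1$. Let $\mathcal T$ be any rank
truncation with $\|\mathcal Tw-w\|_\circ\le\eta_2\|w\|_\circ$. Then
$z_j=\mathcal T\mathcal Bg_j$ satisfies (\ref{1.4}) with
$\eta=\eta_1+\eta_2+\eta_1\eta_2$. For instance, the tolerances
$\eta_1=\eta_2=0.15$ allow us to take $\eta=1/3$ for every $\kappa$. All stored
vectors and $u_k-u_0$ are linear combinations of $z_1,\dots,z_k$, so their ranks do
not exceed the sum of the ranks of these corrections.

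\section{Conclusions}

Geometric convergence at a rate of the Chebyshev order does not require accurate
inversion of the simplified operator. For symmetric problems and inner errors of
relative size at most $\eta<1$, the best asymptotic factor among span methods is
$(q+\eta)/(1+q\eta)$, and a recurrence with a state of four vectors attains it. The
same formula holds for nonsymmetric problems under the condition (\ref{2.9}).
Products with $\cA_\circ$ are essential: without them, the optimal exponent of
$\kappa$ in the symmetric case rises from $1/2$ to $\pi/(2\pi-2\arcsin\eta)$.

Several questions are left open. For finite $k$, the bounds of Theorems~\ref{th1}
and~\ref{th3} differ by a factor of at most two. Our methods need $\eta$ and the
spectral bounds in advance, and an equally fast method free of parameters would be
useful. We have not estimated the ranks of the corrections or the effect of
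rounding in the stored vectors.

\begin{thebibliography}{99}

\bibitem{DTT} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. \emph{From potential
theory to matrix iterations in six steps.} SIAM Rev. 40 (1998), 547--578.

\bibitem{GHK} I. P. Gavrilyuk, W. Hackbusch, and B. N. Khoromskij.
\emph{Hierarchical tensor-product approximation to the inverse and related operators
for high-dimensional elliptic problems.} Computing 74 (2005), 131--157.

\bibitem{GO} G. H. Golub and M. L. Overton. \emph{The convergence of inexact
Chebyshev and Richardson iterative methods for solving linear systems.} Numer.
Math. 53 (1988), 571--593.

\bibitem{GV} G. H. Golub and R. S. Varga. \emph{Chebyshev semi-iterative methods,
successive overrelaxation iterative methods, and second order Richardson iterative
methods, I, II.} Numer. Math. 3 (1961), 147--168.

\bibitem{GY} G. H. Golub and Q. Ye. \emph{Inexact preconditioned conjugate gradient
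method with inner-outer iteration.} SIAM J. Sci. Comput. 21 (1999), 1305--1320.

\bibitem{GKK} Y. Gorb, D. Kurzanova, and Y. Kuznetsov. \emph{A robust preconditioner
for high-contrast problems.} E-preprint arXiv:1801.01578, 2018.

\bibitem{He} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. \emph{Lower bounds and
accelerated algorithms in distributed stochastic optimization with communication
compression.} E-preprint arXiv:2305.07612, 2023.

\bibitem{KR} B. Khoromskij and S. Repin. \emph{Rank structured approximation method
for quasi--periodic elliptic problems.} E-preprint arXiv:1701.00039, 2017.

\bibitem{KGT} E. de Klerk, F. Glineur, and A. B. Taylor. \emph{On the worst-case
complexity of the gradient method with exact line search for smooth strongly convex
functions.} Optim. Lett. 11 (2017), 1185--1199.

\bibitem{KL} A. V. Knyazev and I. Lashuk. \emph{Steepest descent and conjugate
gradient methods with variable preconditioning.} SIAM J. Matrix Anal. Appl. 29
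(2007), 1267--1280.

\bibitem{Lad} M. Ladeck\'y, I. Pultarov\'a, F. Bignonnet, I. J\"odicke, J. Zeman, and
L. Pastewka. \emph{Jacobi-accelerated FFT-based solver for smooth high-contrast
data.} E-preprint arXiv:2508.02613, 2025.

\bibitem{LRP} L. Lessard, B. Recht, and A. Packard. \emph{Analysis and design of
optimization algorithms via integral quadratic constraints.} SIAM J. Optim. 26
(2016), 57--95.

\bibitem{LKH} C.-Y. Lin, V. Kostina, and B. Hassibi. \emph{Differentially quantized
gradient methods.} IEEE Trans. Inform. Theory 68 (2022), 6078--6097.

\bibitem{NV} W. Niethammer and R. S. Varga. \emph{The analysis of $k$-step iterative
methods for linear systems from summability theory.} Numer. Math. 41 (1983),
177--206.

\bibitem{Notay} Y. Notay. \emph{Flexible conjugate gradients.} SIAM J. Sci. Comput.
22 (2000), 1444--1460.

\bibitem{Pom} Ch. Pommerenke. \emph{Univalent Functions.} Vandenhoeck \& Ruprecht,
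G\"ottingen, 1975.

\bibitem{QRZ} X. Qian, P. Richt\'arik, and T. Zhang. \emph{Error compensated
distributed SGD can be accelerated.} Adv. Neural Inf. Process. Syst. 34, 2021.

\bibitem{Repin} S. Repin. \emph{A Posteriori Estimates for Partial Differential
Equations.} Walter de Gruyter, Berlin, 2008.

\bibitem{Saad} Y. Saad. \emph{A flexible inner-outer preconditioned GMRES
algorithm.} SIAM J. Sci. Comput. 14 (1993), 461--469.

\bibitem{Seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. \emph{1-bit stochastic
gradient descent and its application to data-parallel distributed training of speech
DNNs.} Proc. Interspeech, 2014.

\bibitem{ST} Z. Strako\v s and P. Tich\'y. \emph{On error estimation in the conjugate
gradient method and why it works in finite precision computations.} Electron.
Trans. Numer. Anal. 13 (2002), 56--80.

\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames. \emph{A robust control
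approach to asymptotic optimality of the heavy ball method for optimization of
quadratic functions.} Automatica 155 (2023), 111129.

\end{thebibliography}
\end{document}
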